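# A Short Proof of the Accuracy Theorem for Filtering in a Probabilistic Action Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sampling filter approximates the posterior of a dynamic system from a few random executions. Hajishirzi and Amir's filter SCAI samples deterministic action sequences and handles the initial state exactly. Their main theorem says that, for equal sample sizes, its expected KL-distance from the posterior is at most that of sequential Monte Carlo (SMC). We prove this in one paragraph, for SCAI as their equations specify it: posterior samples, each evaluated exactly. Against SMC without resampling, the proof covers every nonnegative convex loss and every positive number of surviving SMC particles. A second, shorter proof covers KL-distance alone and allows resampling. We also show that the printed subroutines of SCAI can depart from its specification, and that the inequality can then fail.

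## 1 Introduction

An agent with unreliable actions faces two kinds of uncertainty: where it started, and how each action turned out. SMC samples both. The algorithm SCAI (Hajishirzi & Amir 2007) samples only the action outcomes, forming sequences called *logical particles*, and computes the rest exactly. Theorem 3.3 of that paper states that, with $N$ samples each,

$$\text{Expected-KL}_{\rm SCAI}\le\text{Expected-KL}_{\rm SMC}.\tag{1}$$

The original argument maps each set of logical particles to a family of sets of SMC particles. It renames states to make the families disjoint and matches their probabilities. It then argues, by induction on time, that SCAI does at least as well as every member of the corresponding family. That last claim is false (Section 4), so the comparison has to be made on average.

In this paper we prove (1) by simulating SMC from SCAI. We discard some logical particles at random and draw one answer to the query from each of the others. The result is distributed like the output of SMC, and its conditional mean is the output of SCAI. Jensen's inequality finishes the proof, with no correspondence between trajectories and no induction.

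We recall the model (Section 2) and give this proof for SCAI as specified and SMC without resampling (Section 3). A second proof rests on the fact that the right side of (1) is infinite unless the answer to the query is certain. The first proof makes no use of this fact, and it also applies to finite convex losses, such as squared error and smoothed KL-distance. We then examine the printed subroutines (Section 4).

The closest work is the original paper and its first-order extension (Hajishirzi & Amir 2008), which outlines the same mapping argument. We know of no other published argument for (1).

That conditional expectation reduces convex loss is the Rao–Blackwell principle (Rao 1945; Blackwell 1947). Without observations, our first proof reduces to that classical argument. With observations, the SMC estimate is a ratio, and conditioning it on its own action sequences need not give the SCAI estimate. Robert and Roberts (2021, Section 5), quoting Lindsten, discuss this obstacle for Rao-Blackwellised particle filters. For those filters, Doucet *et al.* (2000) compare the variances of numerator and denominator separately, and compare the ratios asymptotically. We avoid the ratio by fixing the number of surviving particles and starting the construction from SCAI.

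The ingredients of our construction are known. Replacing independent $[0,1]$-valued variables by Bernoulli variables of the same mean cannot decrease a convex expectation (Hoeffding 1963; Maurer 2004, Lemma 3). Neither can averaging fewer i.i.d. samples (Marshall & Proschan 1965). We carry out both steps at once and assume neither result. Sanghai, Domingos, and Weld (2005) note that a particle filter has infinite KL-distance when it misses a possible value, which is the observation behind our second proof.

## 2 Probabilistic Action Models

We need only the probabilistic content of the model, and not its logical representation.

**Definition 2.1** *A probabilistic action model has a finite set of states with a prior $P^0$, and finite sets of probabilistic and deterministic actions. In state $s$, the probabilistic action $a$ is executed as the deterministic action $da$ with probability $P(da\mid a,s)$. The next state is then $\mathcal T(s,da)$.*

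Fix probabilistic actions $a^{1:T}$. They determine a joint distribution $\Pr$ of the states $s^{0:T}$ and the executed sequence $D=\langle da^1,\dots,da^T\rangle$. The observations $o^{0:T}$ are logical formulae. Let $O$ be the event that $s^t\models o^t$ for all $t$. We assume $\Pr(O)>0$, so that the posterior is defined.

The *answer* $X$ is the truth value of the query $\varphi^T$ in $s^T$. Our proofs allow any function of $s^T$, including $s^T$ itself. The filtering task is to estimate the distribution

$$p=\Pr(X=\cdot\mid O).$$

**Example 2.2 (lamp)** *There are two variables,* on *and* moved*. Initially* on *holds with probability $1/4$, and* moved *is false. The agent acts once, with two equally likely executions:* flip *negates* on *and makes* moved *true, while* stay *changes nothing.*

## 3 Comparing the Two Samplers

In this section we define the two estimates of $p$ and prove (1). Throughout, $N\ge1$ is the number of samples, and $\delta_x$ is the point mass at $x$.

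### 3.1 Sampling Actions

Call a logical particle $d$ *consistent* if $\Pr(D=d,O)>0$. For such a particle, put $r_d=\Pr(X=\cdot\mid D=d,O)$. SCAI draws $D_1,\dots,D_N$ independently from $\Pr(D=\cdot\mid O)$ and returns

$$\tilde p_{\rm SCAI}=\frac1N\sum_{i=1}^N r_{D_i}.$$

This is the specification in Equations (1) and (2) of (Hajishirzi & Amir 2007). That paper omits $o^T$ from the sampling distribution because it stipulates that $D$ does not depend on $o^T$.

### 3.2 Sampling States

SMC draws $N$ independent state sequences from $\Pr$, starting from $P^0$ and following the transitions. As in the original description, it does not resample. Since observations are formulae, the usual importance weight of a sequence is 1 if it satisfies $O$ and 0 otherwise. In the first case we say that it *survives*. Thus $\tilde p_{\rm SMC}$ is the empirical distribution of the answers of the $K$ survivors.

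### 3.3 Accuracy

The KL-distance is $KL(p,u)=\sum_{x:\,p(x)>0}p(x)\log\bigl(p(x)/u(x)\bigr)$. It takes values in $[0,\infty]$, and it is convex in $u$ because $-\log$ is convex. The two sides of (1) are the expectations of $KL(p,\tilde p_{\rm SCAI})$ and $KL(p,\tilde p_{\rm SMC})$.

SMC returns no estimate when $K=0$, so we take its expectation given $K\ge1$. Charging it infinite loss for $K=0$ would only make (1) easier.

The idea of the following theorem is that the output of SMC is, in distribution, the output of SCAI plus noise of conditional mean zero.

**Theorem 3.1** *Let SCAI and SMC be as in Sections 3.1 and 3.2. Let $L$ be a convex function from distributions over answers to $[0,\infty]$. For every $k\ge1$ with $\Pr(K=k)>0$,*

$$E\bigl[L(\tilde p_{\rm SCAI})\bigr]\le E\bigl[L(\tilde p_{\rm SMC})\mid K=k\bigr].$$

*In particular, (1) holds.*

PROOF Given which sequences survive, the survivors are independent, and each is conditioned on $O$. So, given $K=k$, SMC returns the empirical distribution of $k$ independent draws from $p$. We obtain such draws from SCAI as follows. Choose a uniformly random $k$-element set $I\subseteq\{1,\dots,N\}$, independently of $D_{1:N}$. For each $i\in I$, independently draw $X_i$ from $r_{D_i}$, and put

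$$Y=\frac1k\sum_{i\in I}\delta_{X_i}.$$

Given $I$, the $X_i$ are independent, each with distribution $\sum_d\Pr(D=d\mid O)\,r_d=p$. Hence $Y$ is distributed as $\tilde p_{\rm SMC}$ given $K=k$. Each index lies in $I$ with probability $k/N$, so

$$E[Y\mid D_{1:N}]=\frac1k\sum_{i=1}^N\frac kN\,r_{D_i}=\tilde p_{\rm SCAI}.$$

This conditional mean is a finite convex combination, so $L(\tilde p_{\rm SCAI})\le E[L(Y)\mid D_{1:N}]$. Taking expectations proves the inequality. For (1), take $L=KL(p,\cdot)$ and average over $k\ge1$. ■

The case $k=N$ shows that SCAI does at least as well even if SMC is handed $N$ exact posterior samples. Admissible losses include squared error, total variation distance, and the smoothed distance $KL\bigl(p,(1-\varepsilon)u+\varepsilon\,\mathrm{unif}\bigr)$ for $0<\varepsilon<1$. All three are finite.

For the unsmoothed KL-distance there is a still shorter proof, which asks less of both algorithms.

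**Theorem 3.2** *Inequality (1) holds even if SCAI draws from an arbitrary distribution over consistent logical particles, still evaluating each $r_d$ exactly. It also holds if SMC resamples its $N$ particles between steps.*

PROOF If $p$ is a point mass, every $r_d$ is the same point mass, so the left side of (1) is 0. Otherwise, fix a state sequence that satisfies $O$ and has probability $\alpha>0$. With probability at least $\alpha^N$, all SMC particles follow it, since resampling identical particles changes nothing. SMC then returns a point mass, which misses some answer $x$ with $p(x)>0$. So the right side of (1) is $\infty$. ■

This proof shows that (1) by itself says little about accuracy. The informative comparison is Theorem 3.1 with a finite loss.

## 4 Worked Examples

We use Example 2.2 to illustrate the gain and to test the original argument and subroutines. The proofs above do not depend on this section.

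**The gain holds only on average** Take the query *on*, with no observations. Its probability is $1/2$ overall, $3/4$ given *flip*, and $1/4$ given *stay*. The mean squared error in estimating this probability is $1/(16N)$ for SCAI and $1/(4N)$ for SMC.

Now let $N=2$, and suppose both logical particles are *stay*. SCAI returns $1/4$. One corresponding pair of SMC particles has the lamp on in one sequence and off in the other, and it returns the exact value $1/2$. This refutes the member-by-member inequality used in the original proof.

**Evaluating a logical particle** The printed procedure LP-Posterior regresses the query and the observations through $d$ to formulae $\varphi^0$ and $Ob^0$ about $s^0$. It returns $P^0(\varphi^0\mid Ob^0)$. This equals $r_d(\mathit{true})$ when $P(da\mid a,s)$ does not depend on $s$, since $D$ is then independent of $s^0$. That is the case the authors implemented.

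For state-dependent actions the formula can be wrong, and (1) can fail if it is used in place of $r_d$. Change the example so that *flip* is executed exactly when the lamp is off. Then *on* is certain at time 1, and SMC is exact. The formula gives $3/4$ for *flip* and $1/4$ for *stay*, so the resulting KL-distance is at least $\log(4/3)$. In general models, therefore, the theorem must be read with the true conditional probabilities, as in Section 3.1.

**Drawing a logical particle** The printed procedure Sample-Actions conditions $da^t$ only on $da^{1:t-1}$ and $o^{0:t-1}$. By the chain rule, these conditionals yield the posterior if $o^{t:T}$ carries no further information about $da^t$. The original paper takes the resulting product formula as given, and (Hajishirzi & Amir 2008) explicitly assumes independence from future observations.

Without such an assumption, Theorem 3.2 still gives (1), provided the particles drawn are consistent and evaluated exactly. For an inconsistent particle, the estimate is undefined. The comparison for other losses can fail, however. In Example 2.2, observe *on* at time 1 and query *moved*, whose posterior probability is $3/4$. Sample-Actions draws *flip* with probability $1/2$, giving mean squared error $1/16+1/(4N)$. SMC with $k$ survivors has error $3/(16k)$, which is smaller for $k\ge3$.

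## 5 Conclusion and Future Work

We proved the accuracy theorem for SCAI, as specified by its equations, with one random construction and one use of convexity. The argument is the same for every horizon and transition model. Against SMC without resampling, it covers all nonnegative convex losses.

Two questions remain. One is which finite losses admit the same comparison when SMC resamples. The other is whether a similar finite-sample guarantee holds when logical particles are drawn forward in time and corrected by importance weights.
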